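\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\I}{{\bf 1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}

\title{An All-or-Nothing Memory Threshold for\\ Deterministic Exploration in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Q-learning explores with the help of a table of counts [Jin, Allen-Zhu, Bubeck, Jordan'18]. In a metric space where the optimal Q-function is Lipschitz, a table indexed by an $\epsilon$-net is enough [Song, Sun'19]. In this work, we show that a deterministic learner needs such a table even when the answer is very short. In our MDPs, one fixed sequence of $H$ actions is optimal from every state, and each action sequence earns the same return in all episodes. With $N$ state cells and $A$ action cells, a deterministic learner with $N/\poly(H,\log NA)$ bits of memory needs $A^H/22$ episodes to collect any reward. This is the cost of ignoring the states altogether, whereas one table entry per state cell makes the cost polynomial. Secret coins make it quasi-polynomial with almost no memory. Compared to the lower bounds for exploring a graph in small space [Edmonds, Poon, Achlioptas'99], which are quasi-polynomial, ours is exponential.
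\end{abstract}

\section{Introduction}

One attraction of model-free Reinforcement Learning (RL) is its small space. Optimistic Q-learning stores a value and a count for each state-action pair and step \cite{jabj18}. Song and Sun \cite{ss19} carried this algorithm to metric spaces, assuming only that $Q^*$ is Lipschitz. Their Net-based Q-learning (\textsc{NbQl}) is deterministic and keeps its tables on an $\epsilon$-net ${\cal N}_\epsilon$. Over $T$ steps with adversarial initial states, its regret is $\wt O(\sqrt{H^4|{\cal N}_\epsilon|T}+\epsilon T)$. They offer this as a justification for approximate count-based exploration \cite{thf17}. Later algorithms refine the net adaptively \cite{sby19,ck20} or store past transitions \cite{ynw19}, but still use at least a full net in the worst case.

It is natural to ask whether the table can be compressed. For bandits it can: logarithmically many bits give near-optimal regret, with finitely many arms \cite{lpsy18} and in metric spaces \cite{zh25} (see \cite{lh26} for tradeoffs with batching). For general MDPs it cannot, simply because the optimal policy may take one bit per state cell to write down. That argument says nothing about the purpose of the counts, which is \emph{exploration}. Is the table still needed when the optimal policy is short?

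In this work, we answer this question for deterministic learners. We consider \emph{repeatable} MDPs, in which each plan (a sequence of $H$ actions) has the same return in every episode. The learner only has to find one good plan, and the states serve only as hints. We prove that without about one bit per state cell, these hints are useless. For states in $[0,1]^d$, actions in $[0,1]^{d'}$, and fixed $H,d\ge2$ and $d'\ge1$, the cost of finding a plan that loses less than $\epsilon$ is as follows, where $c'$ is a large constant.
\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Bits of memory $B$ & Episodes\\
\midrule
deterministic & $c'\log(1/\epsilon)\le B\le \epsilon^{-d}/(c'\log^6(1/\epsilon))$ & $\Theta(\epsilon^{-Hd'})$\\
deterministic & $B\ge c'\epsilon^{-d}\log(1/\epsilon)$ & $O(\epsilon^{-d'-d})$\\
secret coins & $B\ge c'\log(1/\epsilon)$ & $O(\epsilon^{-d'-d\lceil\log H\rceil})$\\
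\bottomrule
\end{tabular}
\end{center}
Our main result is the lower bound in the first row (Theorem~\ref{thm:main}). It allows arbitrary encodings and unlimited computation. It also covers hashed or sketched counts whenever the adversary knows the random seed. With two actions and a logarithmic horizon, it shows that the memory--regret tradeoff of \textsc{NbQl} is optimal among deterministic learners up to logarithmic factors, even on repeatable MDPs. The third row shows that the restriction on coins cannot be dropped.

The closest earlier result that we know concerns reachability in a directed graph with $n$ nodes. Edmonds, Poon and Achlioptas \cite{epa99} proved that pebble automata with space $B\le n^{1-\Omega(1)}$, even randomized ones, need time $2^{\Omega(\log^2(n/B))}$. On a fixed graph one cannot go beyond quasi-polynomial bounds, because of Savitch's recursion \cite{sav70,bbrs98}, on which our third row is also based. We use a freedom particular to \cite{ss19}: since only $Q^*$ must be Lipschitz, the way cells lead to one another may depend on the initial state. Exponential memory--sample tradeoffs are known for parity learning \cite{raz16}, where the memory bound is quadratic in the length of the answer. Here it can be any polynomial in that length. Gaps between secret and visible randomness are known in streaming \cite{abj22,sto23}.

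The proof constructs a misleading history by rewriting the parts that the learner has forgotten. It borrows the replacement of a sunflower by its core from monotone circuit complexity \cite{raz85,ros14}, and it relies on the spread lemma \cite{alwz21,fknp21}. We apply these tools at each dyadic time scale, with a separate set of cells for each scale. This is what brings the memory bound to within logarithmic factors of the number of cells.

\section{Preliminaries}

We work with episodic MDPs of horizon $H\ge2$. The state space is ${\cal S}=[0,1]^d$ with $d\ge2$, and the action space $({\cal A},D_{\cal A})$ is any compact metric space. The metric on pairs is
\begin{align*}
D((x,a),(x',a'))=\max\{\|x-x'\|_\infty,\ D_{\cal A}(a,a')\}.
\end{align*}
Let $A_\eta$ be the largest size of a set of actions with pairwise distances at least $\eta$. A largest such set is an $\eta$-net. Transitions $x_{h+1}=f_h(x_h,a_h)$ and rewards $r_h(x_h,a_h)\in[0,1]$ are deterministic and unknown. The optimal values are given by $V^*_{H+1}=0$ and
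\begin{align*}
Q^*_h(x,a)=r_h(x,a)+V^*_{h+1}(f_h(x,a)),\qquad V_h^*(x)=\sup_{a}Q^*_h(x,a).
\end{align*}
An adversary chooses the initial state $x_1^k$ of episode $k$ from a set ${\cal S}_1\subseteq{\cal S}$. Over $K$ episodes, or $T=HK$ steps,
\begin{align*}
\textsc{Regret}(K)=\sum_{k=1}^K\Big(V_1^*(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,a_h^k)\Big).
\end{align*}

The first assumption below is that of \cite{ss19}. The second is an extra promise to the learner, so it only makes a lower bound stronger.

\begin{assumption}[Lipschitz $Q^*$]\label{ass:lip}
Each $Q_h^*$ is $1$-Lipschitz with respect to $D$.
\end{assumption}

\begin{assumption}[Repeatable returns]\label{ass:rep}
There is a function $R:{\cal A}^H\to\mathbb{R}$ such that, from every state of ${\cal S}_1$, the plan $a_{1:H}$ earns total reward $R(a_{1:H})$.
\end{assumption}

A \emph{deterministic $B$-bit learner} carries a $B$-bit string from one episode to the next. Its actions and its next string are arbitrary functions of the current string, the episode number, and what it has seen in the current episode. In particular, memory within an episode is free. A \emph{randomized} learner may also read a random seed of any length, free of charge. Its coins are \emph{secret} if the adversary sees past trajectories but not the seed or the memory.

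The following upper bounds are the benchmarks for our result. They are proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
For $\epsilon\in(0,1)$, let $\eta=\epsilon/(4H)$, $n=\lceil1/\eta\rceil^d$ and $\lambda=H\log(HnA_\eta)$. Under Assumptions~\ref{ass:lip} and~\ref{ass:rep}, a plan with return greater than $\sup R-\epsilon$ can be found
\begin{enumerate}
\item[(a)] deterministically, with $O(\lambda)$ bits and $A_\eta^H$ episodes;
\item[(b)] deterministically, with $O(n\lambda\log H)$ bits and $HnA_\eta$ episodes;
\item[(c)] with probability at least $1/2$, using secret coins, $O(\lambda\log H)$ bits and $A_\eta(8n)^{\lceil\log H\rceil}$ episodes.
\end{enumerate}
\end{proposition}

We use one result from the literature. For a finite set $\Omega$, let $\Omega(\alpha)$ be the random subset that keeps each element independently with probability $\alpha$. A random set $X$ is \emph{$q$-spread} if $\Pr[I\subseteq X]\le q^{|I|}$ for every set $I$.

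\begin{lemma}[Spread lemma \cite{alwz21,fknp21}]\label{lem:spread}
There is an absolute constant $c_0\ge1$ such that the following holds. Let $k,L\ge1$ be integers, let $|\Omega|\le2^L$, and let $X\subseteq\Omega$ be $q$-spread. If $c_0kLq\le\alpha\le1$, then with probability at least $1-2^{-k}$ the set $\Omega(\alpha)$ contains some set in the support of $X$.
\end{lemma}

The case $k=1$ follows from \cite[Theorem 1.1]{fknp21}, since the fractional expectation-threshold of the family generated by the support is at most $q$. For larger $k$, take the union of $k$ independent samples.

\medskip\noindent{\bf Notations.} Logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$, $a_{1:h}=(a_1,\dots,a_h)$ and $t_+=\max\{t,0\}$. The indicator of an event is $\I[\cdot]$. The symbols $\wt O$ and $\wt\Omega$ hide logarithmic factors.

\section{Construction}\label{sec:con}

Fix $0<\epsilon\le1/10$, and let $N=\lfloor1/(5\epsilon)\rfloor^d-2$ and $A=A_{2\epsilon}$. Our MDPs are combination locks. Each state cell is secretly colored $1$ or $0$, and an episode is in a cell of color $1$ exactly when all its actions so far were correct. Subject to this rule, the initial state dictates which cells are shown.

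Choose $A$ actions with pairwise distances at least $2\epsilon$, and identify them with $[A]$. For $a\in{\cal A}$, let $\phi(a)\in[A]$ be a nearest one, and let $\psi(a)=(\epsilon-D_{\cal A}(a,\phi(a)))_+$.

Cut ${\cal S}$ into $N+2$ equal cubes, of side at least $5\epsilon$. Name them by \emph{labels} in $U\cup\{\top,\bot\}$, where $U=[N]$, and let $o_u$ be the center of cube $u$. If $\|x-o_u\|_\infty\le2\epsilon$, set
\begin{align*}
u(x)=u,\qquad \chi(x)=\min\{\epsilon,\ 2\epsilon-\|x-o_u\|_\infty\}.
\end{align*}
For all other states, set $u(x)=\bot$ and $\chi(x)=0$.

A \emph{script} is a set $\tau=\{\tau_1<\dots<\tau_{H-1}\}\subseteq U$. Since $d\ge2$, we can give the scripts distinct vectors $e_\tau$ with $\|e_\tau\|_\infty=1$. For $w\in[0,\epsilon]$, define the state
\begin{align*}
\langle u,w,\tau\rangle=o_u+(2\epsilon-w)e_\tau .
\end{align*}
It determines $u$, $w$ and $\tau$, and its $\chi$-value is $w$. We say that it \emph{carries} $\tau$. States not of this form carry some fixed script.

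The MDP $M_{g,z}$ is indexed by a coloring $g\in\{0,1\}^U$ and a plan $z\in[A]^H$. Put $g(\top)=1$ and $g(\bot)=0$. At step $h$, for an action $a$ and a state $x$ carrying $\tau$, let
\begin{align*}
b=g(u(x))\cdot\I[\phi(a)=z_h],\qquad w=\min\{\chi(x),\psi(a)\}.
\end{align*}
If $h<H$, the reward is $0$ and the next state is $\langle u',w,\tau\rangle$. Here $u'=\tau_h$ if $g(\tau_h)=b$, and otherwise $u'$ is the label in $\{\top,\bot\}$ of color $b$. If $h=H$, the reward is $bw$ and the next state is $o_\bot$. The set ${\cal S}_1$ consists of the states $\langle\top,\epsilon,\tau\rangle$. By choosing the $e_\tau$ close together, we can make its diameter as small as we like.

\begin{lemma}\label{lem:mdp}
The MDP $M_{g,z}$ satisfies Assumptions~\ref{ass:lip} and~\ref{ass:rep}. The action $z_h$ is optimal in every state at step $h$, and $V_1^*=\epsilon$ on ${\cal S}_1$.
\end{lemma}

The proof is in Appendix~\ref{app:mdp}.

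We describe a deterministic learner by a graph that does not depend on $(g,z)$. A \emph{node} is a pair consisting of the number of completed episodes and a memory string. The \emph{root} is the initial node. Each node has one outgoing edge for each script $\tau$. To find its endpoint, start the learner at $\langle\top,\epsilon,\tau\rangle$ and give it zero reward throughout. After its action $a_h$, show it the state $\langle\tau_h,\min_{i\le h}\psi(a_i),\tau\rangle$ if $h<H$, and $o_\bot$ if $h=H$. The edge leads to the resulting memory string, and its \emph{plan} is $y=(\phi(a_1),\dots,\phi(a_H))$.

Call the edge \emph{valid} for $(g,z)$ if
\begin{align}\label{eq:valid}
y\ne z\qquad\text{and}\qquad g(\tau_h)=\I[y_{1:h}=z_{1:h}]\quad\text{for all }h<H.
\end{align}
In that case, induction on $h$ shows that $b=\I[y_{1:h}=z_{1:h}]$ at step $h$ of $M_{g,z}$, and that the real episode is exactly the one just described. Hence a path of $K$ valid edges from the root gives $K$ initial states on which the learner earns nothing.

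\section{Analysis}

We now show that such a path usually exists for $K$ of order $A^H$.

\begin{theorem}[main result]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $N$ and $A$ be as in Section~\ref{sec:con}, let $L=\lceil\log(2NA^H)\rceil$, and suppose that
\begin{align*}
B+L\le\frac{N}{cL^6}.
\end{align*}
Then for every deterministic $B$-bit learner, at least half of the MDPs $M_{g,z}$ admit a sequence of initial states on which
\begin{align*}
\textsc{Regret}(K)=\epsilon K\qquad\text{for all }K\le A^H/22 .
\end{align*}
\end{theorem}

For a randomized learner, apply the theorem to each seed and average. This gives a single MDP on which an adversary who knows the seed forces the same regret with probability at least $1/2$. We note three further consequences, with $d$ fixed and $1\le B\le K$ in the regret bounds.

First, take two actions at distance $1$, so that the covering dimension is $d$, and take $H=\lceil\log(22K)\rceil$. The theorem applies with $\epsilon$ a small constant multiple of $(B\log^7(2K))^{-1/d}$, and gives
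\begin{align*}
\textsc{Regret}(K)=\wt\Omega(TB^{-1/d}).
\end{align*}
For $B\le T^{d/(d+2)}$, \textsc{NbQl} attains this bound up to logarithmic factors with $\wt O(B)$ table entries \cite{ss19}. In particular, a deterministic learner needs $\wt\Omega(T^{d/(d+2)})$ bits to reach the rate $\wt O(T^{(d+1)/(d+2)})$ of \cite{ss19}, although the optimal policy here has $O(\log T)$ bits.

Second, take ${\cal A}=[0,1]^{d'}$ and fixed $H$. Then $A=\Theta(\epsilon^{-d'})$ and $L=\Theta(\log(1/\epsilon))$, so the theorem and Proposition~\ref{prop:upper} give the table in the introduction. Choosing the largest admissible $\epsilon$ gives regret $\wt\Omega(\min\{KB^{-1/d},\ K^{1-1/(Hd')}\})$.

Third, take two actions and let $1/\epsilon$ be a large fixed power of $H$. With $H^2$ bits, deterministic learners need $\Omega(2^H)$ episodes, while $2^{O(\log^2H)}$ suffice with secret coins.

\medskip
The idea of the proof is as follows. While the adversary shows only fresh labels, it can color them afterwards to suit any $z$ that has not been played. This lasts only about $N/H$ episodes. However, many sets of labels lead to the same memory string. We will use this to replace all but a small \emph{core} of the labels shown by labels from a reserve. The replaced labels are then fresh again. The first lemma provides the cores. Let
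\begin{align*}
\rho=\frac1{4c_0L^3},\qquad p=\frac{\rho}{24c_0L}.
\end{align*}

\begin{lemma}\label{lem:core}
Let ${\cal X}$ be any family of subsets of a set $\Omega\subseteq U$, let $\beta\ge1$, and draw $W=\Omega(p)$. With probability at least $1-2^{-\beta}$, every $X\in{\cal X}$ with $X\subseteq W$ has a subset $C$ with $|C|\le\beta$ such that
\begin{align}\label{eq:core}
\Pr\big[\,(\Omega\setminus W)(\rho)\cup C\text{ contains a member of }{\cal X}\ \big|\ W\,\big]\ge1/2 .
\end{align}
\end{lemma}

Replacement labels must have the right colors, and the colors required depend on $z$. The second lemma shows that a random coloring meets the requirement, whatever it is.

\begin{lemma}\label{lem:color}
Let $\nu$ be a distribution on a finite set of indices $i$, and let $P_i\subseteq U$ satisfy $\nu\{i:I\subseteq P_i\}\le2\rho^{|I|}$ for all $I$. Prescribe colorings $\pi_i\in\{0,1\}^{P_i}$ for a set of indices of $\nu$-measure at least $1/L$. Then a uniformly random $g\in\{0,1\}^U$ extends one of the prescribed colorings with probability at least $1-2^{-L}$.
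\end{lemma}

These lemmas are proved in Appendices~\ref{app:core} and~\ref{app:color}. Only the first has to survive a union bound over memory strings, and there the cost of the union bound is paid in the size of the core.

\subsection{Regret Analysis}

We prove Theorem~\ref{thm:main} with $c=384c_0^2$. We may assume $A^H\ge22$. Let $K_0=2^J$ be the largest power of two not exceeding $A^H/11$. Then $K_0>A^H/22$ and $J+2\le L$. By Lemma~\ref{lem:mdp}, it suffices to show that a uniformly random $(g,z)$ admits a valid path of length $K_0$ from the root with probability at least $1/2$.

Place each label of $U$ independently in one of the sets $U_1,\dots,U_{J+1},W$, with probabilities proportional to $1-p,\dots,1-p,p$. Write $U_{\le j}=U_1\cup\dots\cup U_j$, with $U_{\le0}=\emptyset$. The set $W$ supplies fresh labels, and $U_j$ is the reserve for time scale $2^j$.

For $0\le j\le J$, a \emph{block of level $j$} is an interval of episodes $(i2^j,(i+1)2^j]\subseteq(0,K_0]$. We define \emph{moves of level $j$} by induction. Each is a triple consisting of two nodes, at the two ends of such a block, and a \emph{core} $C\subseteq U\setminus U_{\le j}$.
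\begin{itemize}
\item A move of level $0$ is a triple $(\sigma,\sigma',C)$ such that the edge from $\sigma$ with script $C$ ends at $\sigma'$.
\item Let $\sigma,\sigma''$ be at the ends of a block of level $j\ge1$. A \emph{route} between them is a pair of moves $(\sigma,\sigma',C_1)$, $(\sigma',\sigma'',C_2)$ of level $j-1$ with $C_1\cap C_2=\emptyset$. Its \emph{label set} is $C_1\cup C_2$. For $C\subseteq U\setminus U_{\le j}$, the triple $(\sigma,\sigma'',C)$ is a move of level $j$ if
\begin{align}\label{eq:move}
\Pr\big[\,U_j(\rho)\cup C\text{ contains the label set of a route from $\sigma$ to $\sigma''$}\,\big]\ge1/2,
\end{align}
where the probability is over the subsampling of $U_j$ only.
\end{itemize}
The moves of level $j$ are determined by the learner and by $U_1,\dots,U_j$. They do not depend on $(g,z)$.

We first show that there are many moves covering all $K_0$ episodes.

\begin{claim}[existence of moves]\label{cla:exist}
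For some choice of $U_1,\dots,U_J$, there is a distribution on moves of level $J$ from the root whose core $C$ satisfies $\Pr[I\subseteq C]\le2\rho^{|I|}$ for all $I$.
\end{claim}

\begin{proof}
Let $\beta=2B+L+2\le2(B+L)$. Fix nodes $\sigma,\sigma''$ at the ends of a block of level $j\ge1$. Condition on $U_1,\dots,U_{j-1}$ and on $\Omega=U_j\cup W$. The routes from $\sigma$ to $\sigma''$ are now fixed, $W$ is distributed as $\Omega(p)$, and $U_j=\Omega\setminus W$. Apply Lemma~\ref{lem:core} to the label sets contained in $\Omega$. With probability at least $1-2^{-\beta}$:
\begin{itemize}
\item[$(*)$] if a route from $\sigma$ to $\sigma''$ has label set $X\subseteq W$, then $(\sigma,\sigma'',C)$ is a move for some $C\subseteq X$ with $|C|\le\beta$.
\end{itemize}
There are fewer than $K_02^{2B}\le2^{\beta-2}$ such pairs of nodes. So $(*)$ holds for all of them with probability at least $3/4$. Moreover, $|W|$ is binomial with mean at least $pN/L\ge4L(B+L)\ge2L\beta\ge16$. By Chebyshev's inequality, $|W|\ge L\beta$ with probability at least $3/4$.

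Suppose both events hold. We show by induction on $j$ that, for every node $\sigma$ at the start of a block of level $j$ and every $Y\subseteq W$ with $|Y|\ge(j+1)\beta$, some move of level $j$ from $\sigma$ has a core $C\subseteq Y$ with $|C|\le\beta$. For $j=0$, take any script in $Y$, using $H-1\le\beta$. For $j\ge1$, take a move of level $j-1$ from $\sigma$ with core $C_1\subseteq Y$ and $|C_1|\le\beta$. Since $|Y\setminus C_1|\ge j\beta$, it can be followed by a move with core $C_2\subseteq Y\setminus C_1$. The two form a route, and $(*)$ completes the induction.

Thus, with probability at least $1/2$, the set $W$ contains the core of a move of level $J$ from the root. Fix $U_1,\dots,U_J$ so that this remains true conditionally. Then $W$ is distributed as $(U\setminus U_{\le J})(p)$. Condition on $W$ containing such a core, and select a corresponding move. Its core satisfies $\Pr[I\subseteq C]\le2p^{|I|}\le2\rho^{|I|}$.
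\end{proof}

Keep these sets $U_1,\dots,U_J$, and draw $(g,z)$ uniformly. Call a move $(\sigma,\sigma',C)$ of level $j$ \emph{realized} if there are a coloring $\pi\in\{0,1\}^C$ and a path from $\sigma$ to $\sigma'$ such that:
\begin{itemize}
\item all scripts on the path are subsets of $U_{\le j}\cup C$;
\item all its edges satisfy \eqref{eq:valid} when $U_{\le j}$ is colored by $g$ and $C$ is colored by $\pi$.
\end{itemize}
This event depends only on $z$ and on the restriction of $g$ to $U_{\le j}$. Let $\delta_j$ be the largest probability that a given move of level $j$ is not realized. Put $\delta=A^{-H}\ge2^{-L}$ and $\kappa=(1-1/L)^{-1}$.

\begin{claim}[realizing moves]\label{cla:real}
For $0\le j\le J$, we have $\delta_j+\delta\le2\delta(2\kappa)^j$.
\end{claim}

\begin{proof}
The labels in a script are distinct, so they can always be colored as \eqref{eq:valid} requires. A move of level $0$ is therefore realized unless its plan equals $z$. Hence $\delta_0\le\delta$.

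Now fix a move $(\sigma,\sigma'',C)$ of level $j\ge1$. Draw $U_j(\rho)$ conditioned on the event in \eqref{eq:move}, and select a route witnessing that event. This defines a distribution $\nu$ on routes that does not depend on $(g,z)$. The label set $X$ of the selected route satisfies
\begin{align*}
X\setminus C\subseteq U_j,\qquad \nu\{I\subseteq X\setminus C\}\le2\rho^{|I|}\quad\text{for all }I.
\end{align*}

Reveal $z$ and the colors on $U_{\le j-1}$. Call a route \emph{good} if both of its moves are realized. The expected $\nu$-measure of the routes that are not good is at most $2\delta_{j-1}$. By Markov's inequality, the good routes have measure at least $1/L$, except with probability $2\kappa\delta_{j-1}$.

Suppose they do. For each good route, choose paths and colorings realizing its two moves. The two cores are disjoint, so the colorings combine into one coloring $\pi$ of $X$. The colors on $U_j$ are still uniform. By Lemma~\ref{lem:color}, except with probability $2^{-L}$, there is a good route in the support of $\nu$ for which $g$ agrees with $\pi$ on $X\setminus C$. Concatenate its two paths. Color $X\cap C$ by $\pi$, and the rest of $C$ arbitrarily. This realizes $(\sigma,\sigma'',C)$.

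Thus $\delta_j\le2\kappa\delta_{j-1}+\delta$. It follows that $\delta_j+\delta\le2\kappa(\delta_{j-1}+\delta)$, which gives the claim.
\end{proof}

It remains to color the last core. Let $\nu$ be the distribution of Claim~\ref{cla:exist}, and reveal $z$ and the colors on $U_{\le J}$. By Markov's inequality, the realized moves have $\nu$-measure at least $1/L$, except with probability $\kappa\delta_J$. Their cores lie outside $U_{\le J}$, where $g$ is still uniform. By Lemma~\ref{lem:color}, except with a further probability $\delta$, the coloring $g$ extends the coloring $\pi$ of one of these moves. Its path starts at the root, has length $K_0$, and is valid for $(g,z)$. By Claim~\ref{cla:real}, the total failure probability is at most
\begin{align*}
\kappa\delta_J+\delta\le2\delta K_0\kappa^{J+1}\le\frac{2e}{11}<\frac12,
\end{align*}
where we used $K_0\le A^H/11$ and $\kappa^{J+1}\le\kappa^{L-1}\le e$. This proves Theorem~\ref{thm:main}. \qed

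\section{Conclusion}

We showed that, when only $Q^*$ is Lipschitz, deterministic exploration needs memory proportional to the number of state cells, up to factors polynomial in the horizon and logarithmic in the size of the net. Below this threshold nothing improves on enumerating plans, even when a single plan is optimal everywhere. On repeatable MDPs the action part of the table of \textsc{NbQl} can be removed, but the state part cannot. Our adversary chooses its history knowing all of the learner's coins, and the bound is false when the coins are secret. We leave open the intermediate case, in which the adversary sees the learner's current memory but not its future coins.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Fix an $\eta$-net of $A_\eta$ actions, and cut ${\cal S}$ into $n$ cells of diameter at most $\eta$. For a prefix $y$ of a plan, define its \emph{loss} $\ell(y)=\sup R-\sup R(y,\cdot)$. Its \emph{score} in an episode is the reward collected along it, rounded down to a multiple of $\eta$. If $y$ has length $h$, Assumption~\ref{ass:rep} gives
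\begin{align*}
\sup R(y,\cdot)=\sum_{i\le h}r_i(x_i,a_i)+V^*_{h+1}(x_{h+1})
\end{align*}
in every episode that begins with $y$. Since $Q^*$ and $V^*$ are $1$-Lipschitz, we obtain two facts for $h<H$.
\begin{enumerate}
\item[(i)] Some action $a$ in the net has $\ell(ya)\le\ell(y)+\eta$.
\item[(ii)] Suppose prefixes $y,y'$ of length $h$ end in the same cell, possibly in different episodes, and $y'$ scores at least as much as $y$. Then $\ell(y')\le\ell(y)+2\eta$.
\end{enumerate}
All three learners output the complete plan with the highest score seen. Its loss exceeds that of any plan played by at most $\eta$. For (a), play all plans in the net. By (i), the output has loss at most $(H+1)\eta<\epsilon$.

For (b) and (c), we use a version of Savitch's recursion \cite{sav70,bbrs98}. Let $P$ be a set of prefixes of length $h$, and define $\textsc{Explore}(P,h,h')$ as follows. If $h'=h+1$, play one episode beginning with $ya$ for each $y\in P$ and each net action $a$, finishing with arbitrary net actions. Otherwise, let $m=\lfloor(h+h')/2\rfloor$ and perform \emph{trials} of the following form.
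\begin{enumerate}
\item Choose which cells to watch.
\item Run $\textsc{Explore}(P,h,m)$. Meanwhile, for each watched cell, keep a prefix of length $m$ with the highest score among those seen to end in it. Let $P'$ be the set of kept prefixes.
\item Run $\textsc{Explore}(P',m,h')$.
\end{enumerate}
In (b), there is one trial, which watches all cells. In (c), there are $4n$ trials, each watching one independent uniformly random cell. The learner runs $\textsc{Explore}(\{\emptyset\},0,H)$.

Suppose $P$ contains a prefix of loss at most $t$. We claim that some episode of the call has a prefix of length $h'$ with loss at most $t+(3(h'-h)-2)\eta$. This holds always in (b), and with probability at least $1/2$ given the past in (c).

For $h'=h+1$, this is (i). Otherwise, say that a trial succeeds if the first call plays a prefix as claimed, the first such prefix ends in a watched cell, and the second call also behaves as claimed. By (ii), the added loss is then at most
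\begin{align*}
(3(m-h)-2)\eta+2\eta+(3(h'-m)-2)\eta=(3(h'-h)-2)\eta .
\end{align*}
In (b), the trial always succeeds. In (c), the watched cell is secret and does not influence the actions of the first call, so it is independent of the trajectories of that call. Each trial therefore succeeds with conditional probability at least $\frac12\cdot\frac1n\cdot\frac12$. Some trial succeeds with probability at least $1-1/e>1/2$. This proves the claim, so the output has loss at most $3H\eta<\epsilon$.

In (b), there are $H$ base calls, each using at most $nA_\eta$ episodes. In (c), there are at most $(8n)^{\lceil\log H\rceil}$ base calls, each using at most $A_\eta$ episodes. A prefix with its cell, score and loop counters takes $O(\lambda)$ bits. Each of the $O(\log H)$ active calls stores $O(n)$ prefixes in (b) and $O(1)$ in (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mdp}}\label{app:mdp}

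\begin{proof}
Let
\begin{align*}
v(x)=g(u(x))\chi(x)=\max_{u:\,g(u)=1}\min\{\epsilon,\ (2\epsilon-\|x-o_u\|_\infty)_+\}.
\end{align*}
This function is $1$-Lipschitz. The actions in $[A]$ are at least $2\epsilon$ apart, so $\I[\phi(a)=z_h]\psi(a)=(\epsilon-D_{\cal A}(a,z_h))_+$. Therefore
\begin{align}\label{eq:bw}
bw=\min\{v(x),\ (\epsilon-D_{\cal A}(a,z_h))_+\}.
\end{align}
This quantity is the reward when $h=H$, and it is the $v$-value of the next state when $h<H$. Its maximum over $a$ is $v(x)$, attained at $z_h$. By backward induction, $V_h^*=v$ and $Q_h^*$ equals \eqref{eq:bw} for all $h\in[H]$. As a minimum of two $1$-Lipschitz functions, $Q^*_h$ is $1$-Lipschitz. Finally, $v=\epsilon$ on ${\cal S}_1$, so from every initial state the plan $a_{1:H}$ earns $\min_h(\epsilon-D_{\cal A}(a_h,z_h))_+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

We combine the density-restoring step of \cite{glm16} with the random partition used to find sunflowers in \cite{alwz21}.

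\begin{proof}
Suppose that the failure event $E$ has probability greater than $2^{-\beta}$. For each $W\in E$, choose a member $X=X(W)\subseteq W$ of ${\cal X}$ that has no subset $C$ as in the lemma. Among the pairs of disjoint sets $C,F\subseteq\Omega$ with
\begin{align*}
\Pr[\,C\subseteq X,\ F\subseteq W\setminus X\mid E\,]\ge(2p)^{|C|+|F|},
\end{align*}
take one that maximizes $|C|+|F|$. The pair of empty sets qualifies. The left side is at most $2^\beta p^{|C|+|F|}$, so $|C|\le\beta$.

Let $E'$ be the part of $E$ on which $C\subseteq X$ and $F\subseteq W\setminus X$, and let $\Omega'=\Omega\setminus(C\cup F)$. By maximality, every $I\subseteq\Omega'$ satisfies
\begin{align*}
\Pr[I\subseteq W\mid E']=\sum_{I'\subseteq I}\Pr[\,I'\subseteq X,\ I\setminus I'\subseteq W\setminus X\mid E'\,]\le2^{|I|}(2p)^{|I|}.
\end{align*}
So, given $E'$, both $W\cap\Omega'$ and its subset $X\setminus C$ are $4p$-spread.

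Split $\Omega'$ into $\Omega_1$ and $\Omega_2$ by independent fair coins. We apply Lemma~\ref{lem:spread} twice with $k=3$, noting that $3c_0L\cdot4p=\rho/2\le1/2$. First, with probability at least $7/8$, there is $W^*\in E'$ with $W^*\cap\Omega'\subseteq\Omega_1$. Second, $\Omega_2(\rho)$ is distributed as $\Omega'(\rho/2)$. So with probability at least $7/8$ it contains $X(W)\setminus C$ for some $W\in E'$. By Markov's inequality, with probability at least $3/4$ the split satisfies
\begin{align*}
\Pr[\,\Omega_2(\rho)\cup C\text{ contains a member of }{\cal X}\mid\Omega_2\,]\ge1/2 .
\end{align*}
Fix a split with both properties. Then $\Omega_2\subseteq\Omega\setminus W^*$, so \eqref{eq:core} holds for $W^*$ and $C$. Since $C\subseteq X(W^*)$ and $|C|\le\beta$, this contradicts the choice of $X(W^*)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:color}}\label{app:color}

A similar passage from random sets to random colorings appears in \cite{lmm22}.

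\begin{proof}
Draw $i$ from $\nu$, conditioned on $\pi_i$ being prescribed. For nonempty $I$, we have $\Pr[I\subseteq P_i]\le2L\rho^{|I|}\le(2L\rho)^{|I|}$. Hence the graph $\{(u,\pi_i(u)):u\in P_i\}$ is a $2L\rho$-spread subset of $\Omega=U\times\{0,1\}$. We have $|\Omega|\le2^L$ and $c_0L^2\cdot2L\rho=1/2$. By Lemma~\ref{lem:spread} with $k=L$, the set $Y=\Omega(1/2)$ contains one of these graphs with probability at least $1-2^{-L}$.

Now go through the labels $u$ one at a time, replacing $Y\cap(\{u\}\times\{0,1\})$ by a uniformly random one of its two possible elements. Condition on the rest of $Y$. No graph contains both $(u,0)$ and $(u,1)$. So the event that $Y$ contains a graph is certain, or impossible, or needs a specified one of the two elements, or needs either one. Its probability is respectively $1,0,\frac12,\frac34$ before the replacement and $1,0,\frac12,1$ after it. Thus the probability never decreases. At the end, $Y$ is the graph of a uniformly random coloring $g$.
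\end{proof}

\end{document}
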